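\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,enumerate}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{rem}{\bf Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\SE}{\mathrm{SE}(2)}
\newcommand{\id}{\mathrm{id}}
\newcommand{\wb}{\mathsf{b}}
\newcommand{\we}{\mathsf{e}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf Safe Plans of Logarithmic Length from Generic Dynamical Movement Primitives: Steering Limit-Cycle Walkers with Their Transients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robot that switches among finitely many stable gaits can be kept safe by limiting how often it switches. We ask how accurately such a robot can be steered in the plane. We consider libraries of two or more $C^2$ gaits whose fixed points lie in each other's basins of attraction. For every prescribed dwell time and an open and dense set of these libraries, we prove that the robot can follow any path of length $D$ within a corridor of fixed width, and finish within $\varepsilon$ of any pose at the end of the path, in $O(D+\log(1/\varepsilon))$ strides. This order is optimal. It is made possible by the transients that follow each switch: primitives with finite memory need at least a power of $1/\varepsilon$ strides. The distinction survives under small disturbances of size $\delta$. With feedback, the libraries above attain accuracy $O(\delta\log(1/\delta))$, whereas a finite-memory library can be held to a fractional power of $\delta$, for arbitrarily small $\delta$. The constants depend on the library and the dwell time, and are not computed.
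\end{abstract}

\section{Introduction}
\label{sec:intro}

A walking robot must be able to place itself at a continuum of positions and headings, yet it may have only a handful of gaits, and may change gait only once every several strides. Restrictions of this kind make its safety verifiable. They also raise the question of how much maneuverability has been given up. For example, a biped that can walk straight or turn by $30^\circ$ appears to have just twelve headings at its disposal.

A common way to describe such gaits is as attractors of dynamical systems, known as dynamical movement primitives (DMPs)~\cite{ijspeert}. Their safe composition has been studied through Lyapunov funnels~\cite{burridge,tedrake} and verified transition graphs~\cite{ubellacker}. Veer and Poulakakis~\cite{VP} modeled a plan as a switched system with multiple equilibria, and gave conditions under which a bound on the average dwell time~\cite{hespanha} keeps the state in the basins of all the primitives despite small disturbances. Their result identifies plans that may be executed. That these plans form a rich repertoire is the premise of the approach, and it is supported in~\cite{VP} by simulations of a biped with the three gaits mentioned above.

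Reachability with finite libraries is best understood when each primitive produces a fixed displacement. This is the setting of state lattices~\cite{pivtoraiko} and of coverage metrics for gait libraries~\cite{bittner}; related work on quantized control distinguishes dense from discrete reachable sets~\cite{bicchi}. Maneuver automata~\cite{frazzoli} obtain exact controllability from continuously variable coasting times, which a robot that switches at the end of a stride does not have. For limit-cycle walkers, on the other hand, the displacement of a stride depends on the transient left by earlier switches. Existing planners for these robots~\cite{gregg,driftless,narkhede} let the transient decay, reduce the drift it causes, or predict it, and the states reachable through non-steady gaits have been explored numerically~\cite{byl}. We are not aware of a result relating the length of a plan to its accuracy for dynamical primitives.

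In this paper, we determine this relation, up to constants, for generic libraries. Under a condition that involves one periodic plan and one excursion from it, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ strides, spent in a region whose size is independent of $\varepsilon$ (Theorem~\ref{thm:main}). For every dwell time and every dimension of the internal state, the condition is open and dense among $C^2$ libraries whose fixed points lie in each other's basins (Theorem~\ref{thm:generic}). No finite library achieves a better order, and libraries without transients need exponentially longer plans (Proposition~\ref{prop:lower}). Transients also improve the accuracy that can be guaranteed under small disturbances (Theorem~\ref{thm:dist}).

Our proofs draw on ideas from outside robotics. The cancellation mechanism is due to Dolgopyat~\cite{dolgopyat98}, who also treated compact group extensions~\cite{dolgopyat02}; versions for one-dimensional Cantor sets and iterated function systems appear in~\cite{naud,algom}. Using a homoclinic excursion to obtain an open and dense condition follows the spirit of~\cite{FMT}. Spectral gaps were used to approximate elements of compact groups by words of logarithmic length in~\cite{HRC}, and mixing was transferred from rotations to translations, in dimension at least three, in~\cite{LV}. Our final refinement resembles the Solovay--Kitaev recursion~\cite{DN}. These results do not apply directly here: the internal dynamics need not be conformal or invertible, plans cannot be reversed, and the robot must stay in a bounded part of the noncompact solvable group $\SE$. We therefore prove the estimates we need.

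\section{Overview: Steering with Transients}
\label{sec:overview}

We first describe the mechanism informally. Planar rotations commute. If every primitive turns the robot by a fixed angle, the final heading depends only on how often each primitive was used, and the exponentially many plans of length $N$ produce polynomially many headings. A transient makes the order of the primitives matter. A decision taken $j$ strides ago alters the effect of the present decision by an amount exponentially small in $j$, so a plan of length $N$ contains interactions on all scales down to $e^{-cN}$.

These interactions cannot be adjusted one at a time, since each decision also has an effect of order one. We study random plans instead, and show that the distribution of their heading has small Fourier coefficients up to exponentially large frequencies. This remains true when the plans are conditioned to stay in a fixed disc and to end near a fixed pose. Fine control of the heading then gives fine control of the position, because a small turn before a maneuver and the opposite turn after it swing its endpoint along an arc. The result is a family of short plans whose endpoints fill a small ball very densely. Appending one of them to a plan with error $\eta$ reduces the error to $\eta^2$, at a cost of $O(\log(1/\eta))$ strides.

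\section{Accurate Steering under Safe Switching}
\label{sec:results}

This section states the results. All proofs are in the appendix.

\subsection{Primitives and Their Displacements}

A pose is an element $g=(v,\theta)$ of $\SE=\mathbb{C}\times\mathbb{R}/2\pi\mathbb{Z}$, with product $(v,\theta)(v',\theta')=(v+e^{i\theta}v',\theta+\theta')$. We write $v(g)$ for its position, $|\theta|$ for the distance of $\theta$ from $2\pi\mathbb{Z}$, and $|g|:=|v|+|\theta|$. The distance
\begin{equation}\nonumber
\dist(g,g'):=|g^{-1}g'|=|v-v'|+|\theta-\theta'|
\end{equation}
is left invariant and satisfies
\begin{equation}\label{eq:lever}
\begin{aligned}
\dist(gh,g'h)&\leq(1+|v(h)|)\dist(g,g') \enspace,\\
|hgh^{-1}|&\leq(1+|v(h)|)\,|g| \enspace.
\end{aligned}
\end{equation}

Let $\mathcal{P}=\{1,\dots,m\}$, with $m\geq2$. A primitive is a triple $\{f_p,h_p,x_p^*\}$, where $f_p:\mathbb{R}^n\to\mathbb{R}^n$ is the stride-to-stride map of the internal state, $h_p:\mathbb{R}^n\to\SE$ is the displacement over a stride, and $x_p^*$ is an exponentially stable fixed point of $f_p$. The maps are $C^r$, with $2\leq r\leq\infty$. We call the collection a \emph{library} if each $x_p^*$ lies in the basin of attraction of every other fixed point, as the safety criterion of~\cite{VP} requires. Libraries carry the topology of $C^r$ convergence on compact sets, together with convergence of the fixed points. A switching signal $\sigma$ gives
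\begin{equation}\label{eq:system}
x_{k+1}=f_{\sigma(k)}(x_k) \enspace,\qquad g_{k+1}=g_k\,h_{\sigma(k)}(x_k) \enspace,
\end{equation}
and we take $x_0=x_1^*$ and $g_0=\id$.

A \emph{plan} is a finite word $w$ over $\mathcal{P}$, executed from left to right. Started at $x$, it produces a final state $f_w(x)$ and a displacement $g_w(x)$, whose angle has a real-valued $C^r$ lift $\varphi_w(x)$. A plan is \emph{$\tau$-admissible} if each primitive, once selected, is held for at least $\tau$ strides. Concatenation preserves this property.

Admissibility is our link to safety. Under the Lyapunov hypotheses of \cite[Theorem~1]{VP}, with chatter bound $\overline{N}_0\geq1$, there are constants $\overline{N}_{\rm a}$ and $\bar\delta>0$ with the following property. If every interval of $j$ strides contains at most $\overline{N}_0+j/\overline{N}_{\rm a}$ switches, and the disturbances are smaller than $\bar\delta$, then a solution starting at one of the $x_p^*$ remains in $\bigcap_p\mathcal{B}_p$, where $\mathcal{B}_p$ is a compact estimate of the basin of $x_p^*$. For such a library, every $\tau$-admissible plan with $\tau\geq\overline{N}_{\rm a}$ is therefore safe.

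\subsection{Conditions for Accurate Steering}

Consider a \emph{base} plan $\wb$ and a fixed point $x^*$ of $f_\wb$; in the simplest case, $\wb$ repeats one turning gait. Suppose that $Df_\wb(x^*)$ has an algebraically simple eigenvalue $\lambda\in(0,1)$, with unit eigenvector $\nu$, and that all other eigenvalues have smaller modulus. We then say that $x^*$ has a \emph{slow mode}. On the basin of $x^*$ under $f_\wb$, define scalar functions $\kappa$ and $U$ by
\begin{align}
\kappa(x)\nu&:=\lim_{t\to\infty}\lambda^{-t}\big(f_\wb^t(x)-x^*\big) \enspace,\nonumber\\
U(x)&:=\sum_{t\geq0}\big(\varphi_\wb(f_\wb^t(x))-\varphi_\wb(x^*)\big) \enspace.\nonumber
\end{align}
They measure the amplitude of the slow mode and the extra heading gained as the transient dies out, and both are $C^1$ by Lemma~\ref{lem:slow}. For an \emph{excursion} $\we$, that is, a plan with $f_\we(x^*)$ in this basin, let
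\begin{equation}\nonumber
\Psi:=\varphi_\we+U\circ f_\we-U \enspace,\quad
g_\infty:=\lim_{t\to\infty}g_{\we\wb^t}(x^*)\,g_\wb(x^*)^{-t} \enspace.
\end{equation}
The limit exists because, by \eqref{eq:lever}, consecutive terms differ by $O(t\lambda^t)$. Thus $\Psi$ is the lasting change of heading caused by the excursion, and $g_\infty$ is the lasting change of pose.

\begin{definition}\label{def:nondeg}
A library is \emph{nondegenerate at dwell time $\tau$} if there are $\tau$-admissible plans $\wb$ and $\we$ such that
\begin{enumerate}[(i)]
\item $f_\wb$ has a fixed point $x^*$ with a slow mode, whose basin contains $x_1^*$ and $f_\we(x^*)$;
\item none of the following three numbers is zero:
\begin{equation}\label{eq:three}
\kappa(f_\we(x^*)),\quad D(\kappa\circ f_\we)(x^*)\nu,\quad D\Psi(x^*)\nu \enspace;
\end{equation}
\item $g_\wb(x^*)$ has nonzero angle, and so is a rotation about some point, and $g_\infty$ does not fix that point.
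\end{enumerate}
\end{definition}

In words, the excursion excites the slow mode, does not erase it, and turns the robot by an amount that depends on it. It also relocates the circle on which the base plan walks.

\begin{theorem}\label{thm:main}
Let the library be nondegenerate at dwell time $\tau$. Then there is a constant $C$ with the following property. For every path $\Gamma\subset\mathbb{C}$ of length $D$ starting at the origin, every pose $g^*$ located at the end of $\Gamma$, and every $\varepsilon\in(0,1/2]$, there is a $\tau$-admissible plan of length
\begin{equation}\label{eq:length}
N\leq C\big(D+\log(1/\varepsilon)\big)
\end{equation}
along which $v(g_k)$ stays within $C$ of $\Gamma$, and for which
\begin{equation}\nonumber
\dist(g_N,g^*)\leq\varepsilon \enspace,\qquad |x_N-x^*|\leq\varepsilon \enspace.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:generic}
For all $m\geq2$, $n\geq1$, $2\leq r\leq\infty$ and $\tau\geq1$, the libraries that are nondegenerate at dwell time $\tau$ form an open and dense set.
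\end{theorem}

\begin{rem}
Theorem~\ref{thm:main} is an existence result, and the constant furnished by its proof is large. All but the last $O(\log(1/\varepsilon))$ strides of the plan are assembled from a finite table. The last part can be found by exhaustive search among a number of words that is polynomial in $1/\varepsilon$.
\end{rem}

\subsection{Limits on Accuracy}

Let $N(\varepsilon)\leq\infty$ be the least $N$ for which the final headings of plans of length at most $N$, admissible or not, come within $\varepsilon$ of every heading. We say that a library has \emph{finite memory with $q$ values} if the angle of $h_{\sigma(k)}(x_k)$ takes only $q$ values over all solutions of \eqref{eq:system}. This holds, for some $q$, whenever the displacement of a stride is determined by a bounded number of recent decisions, as it is for kinematic or deadbeat primitives.

\begin{proposition}\label{prop:lower}
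The following bounds hold.
\begin{enumerate}[(i)]
\item For every library, $N(\varepsilon)\geq\log_m(\pi/\varepsilon)-1$.
\item With finite memory and $q$ values, $N(\varepsilon)\geq(\pi/\varepsilon)^{1/q}-1$.
\item If $m=2$ and $f_2$ is constant, then $N(\varepsilon)\geq c\log^2(1/\varepsilon)$ for some $c>0$ and all small $\varepsilon$.
\end{enumerate}
\end{proposition}

Strides have bounded length while the state remains in a compact set, so a goal at distance $D$ requires a number of strides proportional to $D$. Together with (i), this shows that the order in \eqref{eq:length} is optimal. For generic libraries, then, restricting the robot to two gaits and imposing a long dwell time affect only the constant.

\subsection{Accurate Steering under Disturbances}

Now replace the maps in \eqref{eq:system} by locally Lipschitz maps $f_p(x,d)$ and $h_p(x,d)$ that reduce to the nominal ones at $d=0$. As in~\cite{VP}, the disturbance $d_k$ may belong to a Banach space, for instance that of force profiles over a stride. A \emph{supervisor} selects $\sigma(k)$ using the states and poses observed up to time $k$.

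\begin{theorem}\label{thm:dist}
(i) Let the nominal library be nondegenerate at dwell time $\tau$. There are $C,\delta_0>0$ such that, for all $\Gamma$ and $g^*$ as in Theorem~\ref{thm:main} and all $\delta\in(0,\delta_0]$, some supervisor achieves the following against every disturbance with $\sup_k\|d_k\|\leq\delta$. It executes a $\tau$-admissible plan of length $N\leq C(D+\log(1/\delta))$, keeps the robot within $C$ of $\Gamma$, and ends with
\begin{equation}\nonumber
\dist(g_N,g^*)\leq C\delta\log(1/\delta) \enspace.
\end{equation}

(ii) Let the library have finite memory with $q$ values, and let the disturbance be a number $|d_k|\leq\delta$ added to the heading after each stride. For arbitrarily small $\delta$ there is a heading that every supervisor can be forced to miss, at all times, by at least $\frac12\delta^{q/(q+1)}$.
\end{theorem}

\section{Steering a Limit-Cycle Walker}
\label{sec:example}

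On flat ground, the stride maps of a broad class of 3D bipeds have the triangular form \eqref{eq:system}; see~\cite{narkhede}. For such a model, Definition~\ref{def:nondeg} can be tested by simulating and linearizing the base cycle and one excursion. We have not done so for the nine-degree-of-freedom biped of~\cite{VP}. We treat instead a simple walker with the same nominal turning angles, for which the test is explicit.

\subsection{Walker Model}

The walker takes strides of unit length, and its state $x\in\mathbb{R}$ is the angle through which it turns during a stride:
\begin{equation}\nonumber
f_p(x)=\alpha_p+\lambda_p(x-\alpha_p) \enspace,\qquad h_p(x)=(1,x) \enspace.
\end{equation}
Here $(\alpha_1,\alpha_2,\alpha_3)=(\pi/6,0,-\pi/6)$, $\lambda_p\in[0,1)$, and $\lambda_1>0$. Given $\tau$, take $\wb=1^j$, where $j\geq\tau$ is not a multiple of $12$, and $\we=2^T$ with $T\geq\tau$. Then $x^*=\alpha_1$, $\kappa(x)=x-\alpha_1$ and $U=\kappa/(1-\lambda_1)$. The numbers \eqref{eq:three} are
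\begin{equation}\nonumber
-\alpha_1(1-\lambda_2^T),\quad \lambda_2^T,\quad
(1-\lambda_2^T)\Big(\frac{1}{1-\lambda_2}-\frac{1}{1-\lambda_1}\Big) \enspace.
\end{equation}
The heading converges exponentially during $\we$, so $|v(g_\infty)|=T+O(1)$, and condition (iii) of Definition~\ref{def:nondeg} holds for large $T$.

\subsection{The Role of the Convergence Rates}

If $\lambda_2\notin\{0,\lambda_1\}$, the walker is nondegenerate at every dwell time. Although its nominal turns are multiples of $30^\circ$, it approaches any pose at the optimal rate \eqref{eq:length}.

Neither excluded case is an artifact of the proof. Restrict the library to primitives $1$ and $2$. If $\lambda_2=0$, only the second number in \eqref{eq:three} vanishes, and Proposition~\ref{prop:lower}(iii) rules out \eqref{eq:length}. If $\lambda_2=\lambda_1$, only the third vanishes, and the heading is
\begin{equation}\nonumber
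\theta_N=\sum_{k<N}\alpha_{\sigma(k)}+\frac{x_0-x_N}{1-\lambda_1} \enspace.
\end{equation}
Once this walker has settled on a gait, it again has only twelve headings.

\section{Conclusion}

For generic libraries of stable gaits lying in each other's basins, slow switching suffices to steer a robot in the plane with plans of optimal order of length, and with an error that is nearly proportional to the size of a small disturbance. Both properties come from the transients and fail for primitives with finite memory. It remains open to obtain practical constants, and to compute such plans in time polynomial in $\log(1/\varepsilon)$.

\appendix

We first establish seven lemmas, and then prove the results of Section~\ref{sec:results}. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{A Two-Letter Subsystem}

\begin{lemma}\label{lem:slow}
Let $f$ be $C^2$ with $f(0)=0$. Suppose that $J:=Df(0)$ has spectral radius $\varrho\in(0,1)$ and that its eigenvalues of modulus $\varrho$ are simple. Let $\Pi$ be the spectral projection onto their real invariant subspace $E$. There is a $C^1$ map $\kappa$ from the basin of $0$ to $E$, with $D\kappa(0)=\Pi$ and $\kappa\circ f=J\kappa$, such that on compact subsets of the basin
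\begin{equation}\nonumber
\|f^t\|_{C^2}=O(\varrho^t) \enspace,\qquad \|f^t-J^t\kappa\|_{C^1}=o(\varrho^t) \enspace.
\end{equation}
\end{lemma}

\begin{proof}
Use a norm with $\|J\|=\varrho$. Since $f^j(x)\to0$ exponentially and $\|Df(y)\|\leq\varrho+C|y|$, any product of $k$ consecutive derivatives along an orbit is $O(\varrho^k)$. In the same way, $|f^t(x)|=O(\varrho^t)$. The chain rule gives $\|D^2f^t\|\leq C\sum_{j<t}\varrho^{t-1-j}\varrho^{2j}=O(\varrho^t)$. With $Q:=f-J$, we have $\|Q\circ f^j\|_{C^1}=O(\varrho^{2j})$ and
\begin{equation}\nonumber
f^t=J^t+\sum_{j<t}J^{t-1-j}\,Q\circ f^j \enspace.
\end{equation}
Set $\kappa:=\Pi+\sum_{j\geq0}(J|_E)^{-1-j}\,\Pi\,Q\circ f^j$. The terms are $O(\varrho^j)$ in $C^1$, and the claims follow by dominated convergence.
\end{proof}

Assume from now on that the library is nondegenerate, and put $x^*=0$. Conjugating all poses by a fixed translation, we may suppose that $g_\wb(0)=(0,\alpha)$ with $\alpha\neq0$. This changes positions by a bounded amount and $\dist$ by a bounded factor. Condition (iii) now says that $v(g_\infty)\neq0$.

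For a large integer $t$ with $t\alpha\neq0$ modulo $2\pi$, let $s:=\lambda^t$ and define the \emph{letters}
\begin{equation}\nonumber
\zero:=\wb^t \enspace,\qquad \one:=\we\,\wb^t \enspace.
\end{equation}
Below, a \emph{word} is a string of these letters, and hence a $\tau$-admissible plan. Its state map, displacement and heading are denoted by $F_w$, $H_w$ and $\Phi_w$. Let $h_*:=H_0(0)=(0,t\alpha)$, and let $X$ be the closed ball of radius $(|\kappa(f_\we(0))|+1)s$ about $0$.

\begin{lemma}\label{lem:cantor}
There is $C_0\geq1$, independent of $t$, such that the following hold for large $t$.
\begin{enumerate}[(i)]
\item For $a\in\{0,1\}$, $F_a$ maps $X$ into its interior, and $\|DF_a\|\leq C_0s$ and $\|D\Phi_a\|\leq C_0$ on $X$.
\item The attractor $\Lambda=F_0(\Lambda)\cup F_1(\Lambda)\subset X$ is coded bijectively by infinite binary pasts. The function $\Psi$ is injective on $\Lambda$, and for $x,x'\in\Lambda$,
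\begin{equation}\label{eq:uni}
|(\Phi_1-\Phi_0)(x)-(\Phi_1-\Phi_0)(x')|\geq|x-x'|/C_0 \enspace.
\end{equation}
\item Let $\mu$ be the measure on $\Lambda$ given by independent fair letters. There is $c_0>0$, depending on $t$, such that for each $0<\eta<\diam\Lambda$ some $\mu$-preserving map $\iota$ satisfies $c_0\eta\leq|x-\iota x|\leq\eta$ on $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L_0:=D\kappa(0)$ and $L_1:=D(\kappa\circ f_\we)(0)$. By Lemma~\ref{lem:slow}, uniformly on $X$ as $t\to\infty$,
\begin{gather}
s^{-1}F_0\to0 \enspace,\qquad s^{-1}F_1\to\kappa(f_\we(0))\nu \enspace,\nonumber\\
s^{-1}DF_a\to\nu L_a \enspace,\qquad D(\Phi_1-\Phi_0)\to D\Psi(0) \enspace,\nonumber
\end{gather}
while $s^{-1}D^2F_a$ and $D\Phi_a$ remain bounded. This gives (i).

The functionals $L_0$, $L_1$ and $D\Psi(0)$ are nonzero on $\nu$. Fix a narrow circular cone $\mathcal{K}$ about $\mathbb{R}\nu$, with its vertex removed, on which each has modulus at least $c|z|$. For large $t$, the difference of a point of $F_0(X)$ and a point of $F_1(X)$ lies in $\mathcal{K}$. Moreover, $F_a(x)-F_a(x')=sS(x-x')$, where the average $S$ of $s^{-1}DF_a$ over the segment is close to $\nu L_a$. Hence differences in $\mathcal{K}$ are mapped to differences in $\mathcal{K}$. It follows that points with different pasts differ by a vector in $\mathcal{K}$, and (ii) follows.

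Next we show that, for all words $w$ and all $x\neq x'$ and $y\neq y'$ in $\Lambda$,
\begin{equation}\label{eq:distortion}
\frac{|F_w(x)-F_w(x')|}{|x-x'|}\geq c\,\frac{|F_w(y)-F_w(y')|}{|y-y'|} \enspace.
\end{equation}
Normalize difference vectors by $\langle\nu,z\rangle=1$. They evolve by $z\mapsto Sz/\langle\nu,Sz\rangle$. This map is constant when $S=\nu L_a$, so for large $t$ it is $\frac12$-Lipschitz in $z$, and it is Lipschitz in $S$. After $k$ letters, the matrices $S$ of the two pairs differ by $O(4^{-k})$, so their normalized vectors differ by $O(2^{-k})$. The factors $|\langle\nu,Sz\rangle|$ are bounded away from zero, so their logarithms also differ by $O(2^{-k})$. Summing over $k$ gives \eqref{eq:distortion}.

Finally, partition $\Lambda$ into the maximal cylinders $F_w(\Lambda)$ of diameter at most $\eta$. On each, set $\iota(F_wF_ay):=F_wF_{1-a}y$. This preserves $\mu$ and moves points by at most $\eta$. Write $F_w=F_{w'}F_{a'}$, where $a'$ is the oldest letter of $w$. By maximality, $\diam F_{w'}(\Lambda)>\eta$. The points $F_{a'}F_ay$ and $F_{a'}F_{1-a}y$ lie in disjoint compact sets, so \eqref{eq:distortion} for $w'$ gives $|x-\iota x|\geq c_0\eta$.
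\end{proof}

Put $C_1:=48C_0^4$, and fix $t$ so that Lemma~\ref{lem:cantor} holds and $s\leq1/(3C_1)$. In particular, $C_0s\leq1/4$. Other constants may now depend on $t$. For every word $w$ and all $x,x'\in X$,
\begin{equation}\label{eq:holonomy}
|H_w(x)H_w(x')^{-1}|\leq C|x-x'| \enspace.
\end{equation}
Indeed, after $j$ letters the two states are within $4^{-j}|x-x'|$ of each other. By \eqref{eq:lever}, the next letter multiplies the left-hand product by an element of size at most $C(1+j)4^{-j}|x-x'|$, and these sizes are summable. In particular,
\begin{equation}\label{eq:pad}
H_{\zero^K}(x)=\gamma_K(x)h_*^K \enspace,\qquad |\gamma_K(x)|\leq C|x| \enspace,
\end{equation}
and $\gamma_K(x)$ converges to a pose $\gamma(x)$ with angle $U(x)$. Appending $\zero^K$ thus shrinks the state by a factor $4^{-K}$, while moving the robot by a distance bounded independently of $K$.

\subsection{Coarse Steering}

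\begin{lemma}\label{lem:coarse}
For all $\rho,\eta>0$ there is $L$ such that, whenever $x\in X$ and $|v(g)|\leq\rho$, some word $w$ of length at most $L$ has $\dist(H_w(x),g)<\eta$ and $|F_w(x)|<\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal{S}$ be the set of $g$ for which $(g,0)$ lies in the closure of the pairs $(H_w(0),F_w(0))$. By continuity, $\mathcal{S}$ is a closed semigroup, and it contains $h_*$. The inverse of an element with nonzero angle is a limit of its positive powers. For a translation $g\in\mathcal{S}$, we have $g^{-1}=h_*(gh_*)^{-1}$. Hence $\mathcal{S}$ is a group.

Since $h_*^K\to\id$ along some sequence $K\to\infty$, $\mathcal{S}$ contains $g^w:=H_w(0)\gamma(F_w(0))$ for every word $w$. The angles of $g^{w\one}$ and $g^{w\zero}$ differ by $\Psi(F_w(0))$. These differences form a bounded infinite set by Lemma~\ref{lem:cantor}(ii), so the angles of $\mathcal{S}$ are dense. Also, $g^{\one}=g_\infty h_*$ does not commute with $h_*$, so $\mathcal{S}$ contains a nonzero translation. The translations in $\mathcal{S}$ form a closed group invariant under a dense set of rotations, and therefore make up all of $\mathbb{C}$. Thus $\mathcal{S}=\SE$.

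Starting from $x$, we can approach $(\gamma(x),0)$, and hence every pair $(g,0)$. For a fixed word, the required inequalities are open conditions on $(x,g)$, so compactness gives $L$.
\end{proof}

\begin{lemma}\label{lem:confined}
For every $\beta>0$ there is $\rho$ such that, for large $N$, a proportion at least $e^{-\beta N}$ of the words of length $N$ keep $|v|\leq\rho$ when executed from $(x,g)=(0,\id)$.
\end{lemma}

\begin{proof}
Take any sequence of words of length $M$, and insert a steering word before each, as follows. Let $v$ be the current position, $u$ a unit vector pointing from $v$ to the origin (arbitrary if $v=0$), and $y$ the next word. Put $l:=1+|v(H_y(0))|\leq CM$. Use Lemma~\ref{lem:coarse}, with tolerance $\eta$, to move by $u$ and to take a heading for which the displacement $H_y(0)$ points along $u$. By \eqref{eq:holonomy}, the position after $y$ is within $C\eta l$ of $v+lu$. Fix $\eta$ so that this error is at most $l/2$; then $L$ is independent of $M$. The distance from the origin does not increase when $|v|\geq l$, so the whole motion stays in a disc whose radius $\rho$ depends only on $M$.

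The first $N$ letters contain at least $j:=\lfloor N/(M+L)\rfloor$ complete words of the original sequence. The first $j$ of them can be recovered once the lengths of $j$ steering words are known. We therefore obtain at least $(2^M/(L+1))^j$ distinct words of length $N$. Take $M$ large.
\end{proof}

\subsection{Fourier Decay of the Heading}

Set $A_0:=51\cdot402$ and $A:=6A_0$; no exponent is optimized. Let $R$ be a large parameter, on which implied constants do not depend. A \emph{block} is a word of length $O(\log R)$ whose execution from $(0,\id)$ stays within $O(1)$ of the origin and ends at a state of size $O(R^{-A})$. A pose is \emph{available} if it is within $O(R^{-A})$ of $H_w(0)$ for some block $w$. By \eqref{eq:lever} and \eqref{eq:holonomy}, a product of a bounded number of available poses is available, with larger implied constants.

\begin{lemma}\label{lem:fourier}
For large $R$ there is a random block whose displacement lies within $2/R$ of a fixed pose, and whose heading $\Theta$ satisfies $|\mathbb{E}\,e^{i\ell\Theta}|\leq1/R$ for all integers $\ell$ with $R^{50}\leq|\ell|\leq R^{A+1}$.
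\end{lemma}

\begin{proof}
\emph{Step 1: The distribution.} Step 3 produces a number $\vartheta\in(0,1)$ that depends only on $C_0$ and $c_0$. Let $N$ be the least integer with $\vartheta^N\leq R^{-2A-2}$, and let $K:=\lceil A\log R\rceil$. By Lemma~\ref{lem:confined}, there is $\rho$, independent of $R$, such that a proportion at least $1/R$ of the words $w$ of length $N$ keep $|v|\leq\rho$. Their poses $H_{w\zero^K}(0)$ lie in a bounded subset of a three-dimensional space. Hence, for some $\bar g$, a proportion at least $cR^{-4}$ of all words both keep $|v|\leq\rho$ and satisfy $\dist(H_{w\zero^K}(0),\bar g)\leq1/R$.

Choose cutoffs $\chi,\bar\chi:\SE\to[0,1]$. The first is $1$-Lipschitz, equals $1$ for $|v|\leq\rho$, and vanishes for $|v|\geq\rho+1$. The second is $R$-Lipschitz, equals $1$ within $1/R$ of $\bar g$, and vanishes beyond $2/R$. Give $w$ a probability proportional to $\bar\chi(H_{w\zero^K}(0))$ times the product of $\chi$ over the poses along $w$. The random block is $w\zero^K$. For $x\in\Lambda$, define
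\begin{align}
u_0(x,g)&:=\chi(g)\,e^{i\ell\Phi_{\zero^K}(x)}\,\bar\chi(gH_{\zero^K}(x)) \enspace,\nonumber\\
u_{k+1}(x,g)&:=\frac{\chi(g)}{2}\sum_{a}e^{i\ell\Phi_a(x)}u_k(F_ax,gH_a(x)) \enspace.\nonumber
\end{align}
Expanding the recursion shows that
\begin{equation}\label{eq:normalize}
|\mathbb{E}\,e^{i\ell\Theta}|\leq CR^4|u_N(0,\id)| \enspace.
\end{equation}

As a function of $g$, $u_k(x,g)$ is an average of products of $k+2$ cutoffs, evaluated at poses $gH$ and multiplied by constant phases. In any product that is not identically zero, all these $H$ have $|v(H)|=O(1)$. By \eqref{eq:lever}, $u_k(x,\cdot)$ is therefore $O(R)$-Lipschitz for $k\leq N$. It is also bounded by $1$ and supported where $|v|\leq\rho+1$.

\emph{Step 2: Dependence on the state.} Regard $u_k(x)$ as a vector in $L^2(\SE,dv\,d\theta)$, where right translations are isometries. Define
\begin{equation}\nonumber
\Delta_k(x):=\sup_{x'\in\Lambda\setminus\{x\}}\frac{\|u_k(x')-u_k(x)\|}{|\ell|\,|x'-x|} \enspace,
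\end{equation}
and put $\mathcal{E}_k:=\int\|u_k\|^2d\mu$ and $\mathcal{D}_k:=\int\Delta_k^2\,d\mu$. Fix $k<N$, and let
\begin{equation}\nonumber
z_a(x):=e^{i\ell\Phi_a(x)}u_k(F_ax,\,\cdot\,H_a(x)) \enspace,\quad z_\pm:=\tfrac12(z_0\pm z_1) \enspace.
\end{equation}
Then $u_{k+1}=\chi z_+$. For $x,x'\in\Lambda$, write $\omega:=|\ell|\,|x-x'|$ and $\beta_a:=\ell(\Phi_a(x')-\Phi_a(x))$, so that $|\beta_a|\leq C_0\omega$. Changing the two arguments of $u_k$ in turn gives
\begin{equation}\label{eq:shift}
\|z_a(x')-e^{i\beta_a}z_a(x)\|\leq\omega\big(C_0s\,\Delta_k(F_ax)+\zeta\big) \enspace,
\end{equation}
where $\zeta=O(R/|\ell|)$ comes from the Lipschitz bound of Step~1. Consequently,
\begin{equation}\nonumber
\Delta_{k+1}(x)\leq\frac{C_0}{2}\sum_a\big(\|u_k(F_ax)\|+s\Delta_k(F_ax)\big)+\zeta \enspace.
\end{equation}
Since $\Delta_0=O(1)$ and $C_0s\leq1/4$, we get $\sup_\Lambda\Delta_k=O(1)$ for all $k\leq N$. Squaring and integrating, and using that $\mu$ is the average of its images under $F_0$ and $F_1$, we also get
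\begin{equation}\label{eq:rec1}
\mathcal{D}_{k+1}\leq C_1(\mathcal{E}_k+s^2\mathcal{D}_k+\zeta^2) \enspace.
\end{equation}

\emph{Step 3: Cancellation.} By the parallelogram law, $\int(\|z_+\|^2+\|z_-\|^2)\,d\mu=\mathcal{E}_k$. Hence
\begin{equation}\label{eq:energy}
\mathcal{E}_{k+1}\leq\int\|z_+\|^2d\mu \enspace,\quad \int\|z_-\|^2d\mu\leq\mathcal{E}_k-\mathcal{E}_{k+1} \enspace.
\end{equation}
Take $x'=\iota x$, with $\eta=1/(C_0|\ell|)$ in Lemma~\ref{lem:cantor}(iii). Then $\omega\geq c_0/C_0$ and $|\beta_a|\leq1$, and \eqref{eq:uni} gives $|e^{i\beta_0}-e^{i\beta_1}|\geq\omega/(2C_0)$. Up to the two errors in \eqref{eq:shift}, the vector $2z_-(\iota x)$ equals
\begin{equation}\nonumber
(e^{i\beta_0}-e^{i\beta_1})z_+(x)+(e^{i\beta_0}+e^{i\beta_1})z_-(x) \enspace.
\end{equation}
Solving for $z_+(x)$ yields
\begin{align}
\|z_+(x)\|\leq{}&\frac{4C_0^2}{c_0}\big(\|z_-(x)\|+\|z_-(\iota x)\|\big)\nonumber\\
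&+2C_0^2s\sum_a\Delta_k(F_ax)+4C_0\zeta \enspace.\nonumber
\end{align}
The factor $\omega$ has canceled in the second line, so the coefficient of $s$ does not involve $c_0$. Since $\iota$ preserves $\mu$, squaring, integrating and using \eqref{eq:energy} give
\begin{equation}\label{eq:rec2}
\mathcal{E}_{k+1}\leq B(\mathcal{E}_k-\mathcal{E}_{k+1})+C_1(s^2\mathcal{D}_k+\zeta^2) \enspace,
\end{equation}
with $B:=192C_0^4/c_0^2$. Let
\begin{equation}\nonumber
W_k:=(B+1)\mathcal{E}_k+\frac{\mathcal{D}_k}{2C_1} \enspace,\qquad \vartheta:=\frac{B+1/2}{B+1} \enspace.
\end{equation}
Our choice of $s$ gives $(C_1+\frac12)s^2\leq1/(4C_1)$. By \eqref{eq:rec1} and \eqref{eq:rec2},
\begin{align}
W_{k+1}&\leq(B+\tfrac12)\mathcal{E}_k+(C_1+\tfrac12)(s^2\mathcal{D}_k+\zeta^2)\nonumber\\
&\leq\vartheta W_k+(C_1+\tfrac12)\zeta^2 \enspace.\nonumber
\end{align}
As $W_0=O(1)$ and $\vartheta^N\leq\ell^{-2}$, we obtain $\mathcal{E}_N=O(R^2/\ell^2)$.

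\emph{Step 4: Evaluation at $(0,\id)$.} Choose $j$ with $|\ell|\leq2^j<2|\ell|$. The cylinder $F_0^j(\Lambda)$ has measure $2^{-j}$ and lies within $O(\ell^{-2})$ of $0\in\Lambda$. It contains a point $x$ with $\|u_N(x)\|^2=O(R^2/|\ell|)$. Since $\Delta_N=O(1)$, the same bound holds at $0$. A function of three variables that is $O(R)$-Lipschitz and has modulus $b$ at a point has squared $L^2$ norm at least $cb^5/R^3$. Therefore
\begin{equation}\nonumber
|u_N(0,\id)|^5=O(R^5/|\ell|)=O(R^{-45}) \enspace,
\end{equation}
and \eqref{eq:normalize} gives $|\mathbb{E}\,e^{i\ell\Theta}|=O(R^{-5})$.
\end{proof}

\subsection{Fine Nets of Poses}

\begin{lemma}\label{lem:smooth}
Fix $0<b<A$. Let $Y$ be a random point of the circle, or of a fixed bounded subset of the plane. Suppose that $|\mathbb{E}\,e^{i\xi\cdot Y}|\leq R^{-2A-3}$ at all frequencies with $R^b\leq|\xi|\leq R^{A+1}$. For large $R$, there is a ball of radius $R^{-b-1}$ each point of which is within $R^{-A}$ of the support of $Y$.
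\end{lemma}

\begin{proof}
Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ for $|\xi|\leq1$ and vanishes for $|\xi|\geq2$. Let $p_1$ and $p_2$ be the convolutions of the law of $Y$ with $\psi$, rescaled with integral one to widths $R^{-b}$ and $2R^{-A-1}$, and periodized in the case of the circle. Fourier inversion gives $\|p_1-p_2\|_\infty=O(1/R)$. The integral of $p_1$ over a fixed bounded set tends to $1$, so $\|p_1\|_\infty\geq c$. Bernstein's inequality gives $\|\nabla p_1\|_\infty\leq CR^b\|p_1\|_\infty$. Hence $|p_2|\geq c/2$ on a ball of radius $R^{-b-1}$. By the rapid decay of $\psi$, however, $p_2$ tends to zero uniformly at points farther than $R^{-A}$ from the support.
\end{proof}

\begin{lemma}\label{lem:net}
For large $R$, every pose in some ball of radius $R^{-A_0}$ is available.
\end{lemma}

\begin{proof}
\emph{Headings.} Multiply the displacements of $2A+3$ independent blocks from Lemma~\ref{lem:fourier}. The product is available and lies within $O(1/R)$ of a fixed pose. Its angle satisfies Lemma~\ref{lem:smooth} with $b=50$. We obtain available poses
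\begin{equation}\label{eq:turns}
\hat g_\theta=(v_\theta,\theta_0+\theta) \enspace,\quad |\theta|\leq R^{-51} \enspace,
\end{equation}
with $|v_\theta-v_0|=O(1/R)$. We may take $v_\theta$ piecewise constant in $\theta$. For any pose $(v,\beta)$,
\begin{equation}\label{eq:swing}
\hat g_\theta\,(v,\beta)\,\hat g_{-\theta}=\big(y_\beta(\theta)+e^{i(\theta_0+\theta)}v,\ \beta+2\theta_0\big) \enspace,
\end{equation}
where $y_\beta(\theta)$ does not depend on $v$.

\emph{Many positions with one heading.} Let $\tilde g:=H_{\one\zero^K}(0)$, with $K=\lceil A\log R\rceil$. Its position tends to $v(g_\infty)\neq0$. Thus $h_*\tilde g$ and $\tilde gh_*$ are available, have the same angle, and have positions at least $c$ apart. Apply \eqref{eq:swing} to both, for all $\theta$. The resulting available poses have a common angle $\beta'$, and the differences of their positions contain a circular arc of length $cR^{-51}$. Let $V$ be a maximal $R^{-200}$-separated subset of these positions. The arc is covered by $|V|^2$ discs of radius $2R^{-200}$, so $|V|\geq R^{74}$ for large $R$.

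\emph{A disc of positions.} Apply \eqref{eq:swing} to $(v,\beta')$, with $v$ uniform in $V$ and $\theta$ independent and uniform in its interval. This gives an available pose with a fixed angle and a random position $Y$. Condition on $\theta$, which removes the phase due to $y_{\beta'}(\theta)$. Then use the Cauchy--Schwarz inequality, and extend the integral over $\theta$ to the whole circle. For $|\xi|\geq R^{400}$, this yields
\begin{align}
|\mathbb{E}\,e^{i\xi\cdot Y}|^2&\leq\frac{\pi R^{51}}{|V|^2}\sum_{v,v'\in V}J_0\big(|\xi|\,|v-v'|\big)\nonumber\\
&\leq\pi R^{51}\big(R^{-74}+CR^{-100}\big)\leq R^{-2} \enspace,\nonumber
\end{align}
where $J_0$ is the Bessel function, with $|J_0(z)|\leq Cz^{-1/2}$. The product of $2A+3$ independent copies of this pose has a fixed angle $\beta''$, and its position is a sum of independent rotated copies of $Y$. By Lemma~\ref{lem:smooth} with $b=400$, $(y,\beta'')$ is available for all $y$ in a disc of radius $R^{-401}$.

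\emph{A ball of poses.} Multiply these poses on the right by the family \eqref{eq:turns}, constructed with $R^{402}$ in place of $R$. Its headings fill an interval of radius $R^{-A_0}$. Its positions vary by only $O(R^{-402})$, which can be offset by the choice of $y$. The products therefore fill a ball of radius $R^{-A_0}$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}\emph{[Theorem~\ref{thm:main}]}
Call a word $w$ an \emph{$\eta$-solution} for $(x,g)$ if $\dist(H_w(x),g)\leq\eta$ and $|F_w(x)|\leq\eta$.

\vspace{1mm}
\noindent\emph{Claim 1:} For $x\in X$, $|v(g)|\leq1$ and $\varepsilon\leq1/2$, there is an $\varepsilon$-solution of length at most $C\log(1/\varepsilon)$ that stays within $C$ of its starting position.
\vspace{1mm}

Assume the claim. A fixed power of $\wb$ brings $x_1^*$ into $X$. Place $O(1+D)$ waypoints along $\Gamma$, at most one unit apart, with the last at its endpoint. By Lemma~\ref{lem:coarse}, the robot can come within $1/2$ of each in turn, using a word of bounded length. Then apply Claim~1 in the current body frame. Each letter consists of a bounded number of strides of bounded length, so the theorem follows.

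To prove the claim, we turn $\eta$-solutions into $\eta^2$-solutions, for small $\eta$. Apply Lemma~\ref{lem:net} with $R^{-A_0}=\eta^{1/2}$, so that $R^{-A}=\eta^3$. Let $\bar g$ be the center of the ball, and note that $|\bar g|=O(1)$. Put $K:=\lceil3\log(1/\eta)\rceil$. Use Lemma~\ref{lem:coarse}, with a small tolerance independent of $\eta$, to steer from the state $0$ toward $(h_*^K\bar g)^{-1}gh_*^{-K}$, and then append $\zero^K$. By \eqref{eq:pad}, the resulting word $y$ satisfies
\begin{equation}\nonumber
\dist(\tilde g,g)\leq1/2 \enspace,\quad\text{where}\quad \tilde g:=h_*^K\,\bar g\,H_y(0) \enspace.
\end{equation}
By \eqref{eq:lever}, $g':=g\tilde g^{-1}$ has $|v(g')|\leq1$. Let $w$ be an $\eta$-solution for $(x,g')$. By \eqref{eq:pad},
\begin{equation}\nonumber
H_{w\zero^K}(x)=g'\gamma'h_*^K \enspace,\qquad |\gamma'|=O(\eta) \enspace.
\end{equation}
The pose $\hat g:=h_*^{-K}(\gamma')^{-1}h_*^K\bar g$ is within $O(\eta)$ of $\bar g$, so some block $w'$ has displacement within $O(\eta^3)$ of $\hat g$. Now
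\begin{equation}\nonumber
(g'\gamma'h_*^K)\,\hat g\,H_y(0)=g'\tilde g=g \enspace.
\end{equation}
Along $w\zero^Kw'y$, the states at the start of $w'$, at the start of $y$, and at the end are all $O(\eta^3)$. By \eqref{eq:lever} and \eqref{eq:holonomy}, this word is an $O(\eta^3)$-solution for $(x,g)$. It is therefore an $\eta^2$-solution whenever $\eta\leq\eta_0$, for a constant $\eta_0\in(0,1)$.

The appended word $\zero^Kw'y$ has length $O(\log(1/\eta))$. It begins within distance $2$ of the starting position of $w$ and stays within a distance that does not depend on $\eta$, so the confinement radius does not grow under iteration. Start with the $\eta_0$-solutions of Lemma~\ref{lem:coarse}, and iterate until $\eta_0^{2^j}\leq\varepsilon$. The total length is $O(2^j)=O(\log(1/\varepsilon))$.
\end{proof}

\begin{proof}\emph{[Theorem~\ref{thm:generic}]}
\emph{Openness.} The fixed point $x^*$ and its slow mode persist and vary continuously, and the conditions on basins are open. The expressions defining $\kappa$, $U$, their first derivatives, and $g_\infty$ converge uniformly over nearby libraries. Hence all conditions of Definition~\ref{def:nondeg} are open.

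\emph{Preparation.} For density we use only primitives $1$ and $2$, and every perturbation is arbitrarily small in $C^r$. First arrange that $x_1^*\neq x_2^*$ and that both matrices $Df_p(x_p^*)$ are invertible. Arrange also that the dominant spectrum of $Df_1(x_1^*)$ is either one simple real eigenvalue, or one simple pair $\varrho e^{\pm i\beta}$ with $\beta/\pi$ irrational. For $\{p,p'\}=\{1,2\}$, perturb $f_p$ near finitely many points other than $x_p^*$, so that the $f_p$-orbit of $x_{p'}^*$ never lands on $x_p^*$ and $Df_p$ is invertible along it.

Near $x_p^*$, the map $f_p$ is an injective contraction in an adapted norm. The last two properties therefore extend to orbits starting in small, forward invariant closed balls $B_1$ and $B_2$ about the fixed points. Choose $\tau'\geq\tau$ such that $f_p^k$ maps $B_{p'}$ into the interior of $B_p$ for all $k\geq\tau'$.

\emph{The base plan.} In the real case, take $\wb=1^{2\tau'}$. In the complex case, let $\kappa_1$ be the map of Lemma~\ref{lem:slow} for $f_1$. Identify its target plane $E$ with $\mathbb{C}$, so that $Df_1(x_1^*)$ acts as multiplication by $\varrho e^{i\beta}$. The restriction of $M:=D(\kappa_1\circ f_2^{\tau'})(x_1^*)$ to $E$ has the form $z\mapsto c_1z+c_2\bar z$. Since $\kappa_1\circ f_2^{\tau'-1}$ is a submersion at $f_2(x_1^*)$, a perturbation of $Df_2(x_1^*)$ makes $c_1c_2\neq0$.

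Take $\wb=2^{\tau'}1^j$. For large $j$, $f_\wb$ contracts $B_1$, and its fixed point $x^*$ tends to $x_1^*$. By Lemma~\ref{lem:slow}, $\varrho^{-j}Df_\wb(x^*)=e^{ij\beta}M+o(1)$. Along a sequence with $e^{ij\beta}c_1\to|c_1|$, the limit has eigenvalues $|c_1|\pm|c_2|$ on $E$, and all its other eigenvalues vanish. So $x^*$ has a slow mode for a suitable $j$.

In both cases the basin of $x^*$ contains $B_1\cup B_2$. Adding a small constant to the angle of $h_1$ makes the angle of $g_\wb(x^*)$ nonzero.

\emph{The excursion.} Take $\we=2^T$ with $T$ large, and let $y:=f_2^{T-1}(x^*)$. Along the trajectory of $x^*$ under $\we\wb\wb\cdots$, primitive $2$ is first applied at finitely many distinct points $f_2^k(x^*)$. Afterwards it is applied only in the compact set $Z:=\bigcup_{k<\tau'}f_2^k(B_1)$. Trajectories from $B_1$ under $\wb\wb\cdots$ also use primitive $2$ only in $Z$. Since $x_2^*\notin Z$, we have $y\notin Z$ for large $T$.

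A perturbation of $f_2$ and $h_2$ supported close to $y$ therefore affects only the last stride of $\we$. It leaves unchanged $x^*$, its slow mode, and the germs of $\kappa$ and $U$ at $x^*$ and at $f_2(y)$. All derivatives along these trajectories are invertible, so $\nu':=Df_2^{T-1}(x^*)\nu\neq0$ and $D\kappa(f_2(y))\neq0$. Adjusting $f_2(y)$, $Df_2(y)\nu'$ and $D\varphi_2(y)\nu'$, in this order, makes the three numbers \eqref{eq:three} nonzero. Finally, changing the position part of $h_2(y)$ translates $g_\infty$, which gives condition (iii).
\end{proof}

\begin{proof}\emph{[Proposition~\ref{prop:lower}]}
At least $\pi/\varepsilon$ distinct headings are needed. There are at most $m^{N+1}$ plans of length at most $N$, which gives (i). In case (ii), the heading is determined by how often each of the $q$ values occurs, so there are at most $(N+1)^q$ headings.

In case (iii), write a plan as $1^{t_0}2\,1^{t_1}2\cdots2\,1^{t_k}$. Each piece $1^{t_j}2$ with $0<j<k$ starts at $x_2^*$. The heading is thus determined by $t_0$, $t_k$, whether $k=0$, and the unordered list of the numbers $t_j+1$ with $0<j<k$. This list is a partition of an integer not exceeding $N$, and there are $e^{O(\sqrt N)}$ such partitions.
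\end{proof}

\begin{proof}\emph{[Theorem~\ref{thm:dist}]}
(i) By compactness and the local Lipschitz property, the disturbance changes the final state and the displacement of one letter, started in $X$, by $O(\delta)$. The maps $F_a$ contract $X$ into its interior. For small $\delta$, the state after each letter of any word therefore lies in $X$, within $O(\delta)$ of its nominal value. Hence the displacement of each letter is within $O(\delta)$ of its nominal value.

Consider a word of $N$ letters whose nominal motion stays in a disc of radius $C$. Replace its nominal displacements by the disturbed ones, from left to right. At each replacement, the product of the remaining nominal factors has $|v|\leq2C$. By \eqref{eq:lever}, the total error is $O(N\delta)$, and the same holds for every prefix.

The supervisor follows the proof of Theorem~\ref{thm:main}, first bringing the state into the interior of $X$, and measures $(x,g)$ before each steering word. These words have bounded length, so for small $\delta$ every waypoint is reached within distance $1$. It then executes, without further feedback, the word of Claim~1 with $\varepsilon=\delta$. This word is confined and has $O(\log(1/\delta))$ letters, which gives the bound.

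(ii) Let $\alpha_1,\dots,\alpha_q$ be the possible increments of the heading. By Dirichlet's theorem on simultaneous approximation, there are infinitely many integers $Q$ for which every $\alpha_j$ is within $\delta:=2\pi Q^{-1-1/q}$ of a multiple of $2\pi/Q$. Let the disturbance round each increment to that multiple. The heading then always misses $\pi/Q$ by at least $\pi/Q\geq\frac12\delta^{q/(q+1)}$.
\end{proof}

\end{document}
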